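# Personalized Multi-Agent Average Reward TD-Learning under Joint Exploration: Instance-Optimal Rates on a Single Timescale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PMAAR-TD, the single-timescale method of Wang, Yang and Su (2026a), in which $K$ agents in different environments learn a common $r$-dimensional subspace of $\mathbb R^d$ together with local heads. Their theorem gives a squared error of order $T^{-1/2}$ after $T$ rounds. It requires every agent to explore every feature direction, a block length equal to $K$, and a particular stepsize ratio.

We show that the same updates, after one round of data-driven initialization, achieve squared error $\tilde O(1/T)$ at every agent and $\tilde O(1/(KT)+1/T^2)$ for the subspace. This holds for every number of agents, block length and stepsize ratio. The agents need only explore *jointly*, and each may see as few as $r+1$ directions. With agent-specific noisy rewards, joint exploration is necessary for any method to reach the rate $1/T$. In that model, the averaged iterate matches the local minimax risk for every choice of kernels and features, up to a factor determined by the mixing constants and the block length. Without the initialization, the method can stall even when all agents have the same value function.

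## 1 Introduction

A fleet of delivery robots may run one controller in many buildings. Each robot has its own dynamics, and hence its own value function. Each also meets only the situations that its building presents, so its data may say nothing about most feature directions. A shared representation could fill these gaps, but it must be learned from the same incomplete data.

> *Question: If no agent can learn its value function alone, when can the group learn all of them, and how fast?*

The guarantees for personalized TD learning that we know of assume that each agent could solve its own problem in isolation. We remove this assumption for the PMAAR-TD method of Wang, Yang and Su (2026a), hereafter WYS. Our contributions are as follows.

- **A faster rate under a weaker assumption.** Under joint exploration, the last iterate has squared error $\tilde O(1/T)$ at each agent and $\tilde O(1/(KT)+1/T^2)$ in the subspace (Theorem 1). No constant depends on $K$, and the kernels may be arbitrarily heterogeneous and non-reversible.
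- **Instance optimality and necessity.** One quantity, computed from the kernels, features and true weights, governs both the error of the averaged iterate and a lower bound for all estimators. If joint exploration fails, the rate $1/T$ is unattainable (Theorem 2).
- **The role of initialization.** One upload per agent, based on $O(\log(KT))$ blocks of data, gives an adequate starting point. It takes polynomial time on a class strictly containing that of WYS; in general we use a finite search. From an arbitrary starting point the method can fail at every stepsize ratio (Proposition 1).

The main theorem of WYS (March 2026 version) bounds a weighted sum of the two squared errors by $\tilde O(1/(K\sqrt T))+O(\log T/T)$, with block length $L=K$. In the same parameterization, our bound is $\tilde O(1/(KT)+1/T^2)$. Our subspace speedup also holds at fixed $L$, so it comes from having more agents and does not require more data per agent.

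Their theorem further assumes
$$\max\Big\{\frac{30}{\lambda K},\frac{120U_\omega^4}{\lambda K}\Big\}\le\frac{\alpha}{2r},$$
where $\lambda$, $\alpha$ and $U_\omega$ are the exploration constant, diversity constant and projection radius. As stated, this condition cannot be met. Bounded features force $\lambda K=\lambda L\le2$, so the left side is at least $\max\{15,60U_\omega^4\}\ge30U_\omega^2$, whereas $\alpha\le U_\omega^2$. Proposition 1 shows that the condition cannot simply be deleted. We therefore use a different argument.

## 2 Related Work

**Heterogeneous environments and collective coverage.** Jin et al. (2022) and H. Wang et al. (2023) learn one common solution across different environments. Woo, Joshi and Chi (2023) showed that agents in a common environment need only cover it collectively; see also Maity and Mitra (2026) and, for personalized rewards, Woo, Joshi and Chi (2026). We carry this idea to agents whose kernels and value functions both differ.

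**Personalized policy evaluation.** Xiong et al. (2025) learn a shared representation on two timescales. Wang, Yang and Su (2026b) extend PMAAR-TD to discounted actor-critic learning, with critic error $\tilde O(1/\sqrt{TK})$ under per-agent exploration and $L=K^2$. Bai et al. (2025) obtain $O(\log T/T)$ for low-rank tabular problems with a common kernel, which matches independent learning. Labbi, Mangold and Moulines (2026) obtain a speedup under low heterogeneity, with independent samples and individually stable agents.

**Shared representations in supervised learning.** Collins et al. (2021) and Zhang et al. (2023) analyze alternating methods. Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026) give sharp subspace rates for well-conditioned designs. Our feature covariances may be singular, and our samples are Markovian.

**Tools.** Arora, Cohen and Hazan (2018) viewed factored updates as preconditioned updates of the product. Injectivity on a tangent space is familiar from matrix completion (Candès and Recht, 2009). We use the Poisson-equation method (Benveniste et al., 1990), Assouad's method (Tsybakov, 2009), and iterate averaging (Polyak and Juditsky, 1992; Tripuraneni et al., 2018; Mou et al., 2022). Our counterexample adapts the local minima of weighted low-rank approximation noted by Srebro and Jaakkola (2003).

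## 3 Problem Setup and Preliminaries

**Multi-agent policy evaluation.** Under a fixed policy, $K$ agents generate independent trajectories. Agent $k$ has state kernel $\mathsf P^k$, stationary law $\mu^k$ and average reward $J^k$. Given the past, the law of its reward $R\in[-U_r,U_r]$ and next state $s'$ depends only on $k$ and the current state $s$. For a known feature map $\phi:\mathcal S\to\mathbb R^d$, the value function $V^k=\phi^\top z^{k,*}$ satisfies
$$V^k(s)=\mathbb E[R-J^k+V^k(s')\mid s]\qquad\text{for all }s.\tag{1}$$
This includes the model of WYS, in which the reward function is common to all agents.

**Shared structure.** Write $[a^k]$ for the matrix with columns $a^1,\dots,a^K$. The matrix $Z^*=[z^{k,*}]$ has known rank $r$. Thus $Z^*=B^*W^*$, where $B^*\in\mathbb R^{d\times r}$ is orthonormal and $W^*=[\omega^{k,*}]$. On $\mathbb R^{d\times K}$ we use
$$\langle X,Y\rangle=\frac1K\sum_k(x^k)^\top y^k,\qquad\|X\|_K^2=\langle X,X\rangle,\qquad\|X\|_\infty=\max_k\|x^k\|.$$
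The feasible set and its tangent space at $Z^*$ are
$$\mathcal Z=\{Z:\operatorname{rank}Z\le r,\ \|Z\|_\infty\le U_\omega\},\qquad\mathbb T=\{B^*E+\Delta W^*:E\in\mathbb R^{r\times K},\ \Delta\in\mathbb R^{d\times r}\}.$$
The space $\mathbb T$ has dimension $r(K+d-r)$, and $\mathcal P$ denotes the orthogonal projector onto it. For orthonormal $B$ we write $P=BB^\top$ and $P_\perp=I-P$, with matching decorations.

**Blocks and TD matrices.** In round $t$, agent $k$ observes states $s^k_{t,0},\dots,s^k_{t,L}=s^k_{t+1,0}$ and $L$ rewards with mean $\bar R_t^k$. Put
$$\phi_t^k=\phi(s^k_{t,0}),\qquad\tilde H_t^k=\tfrac1L\phi_t^k(\phi_t^k-\phi_{t+1}^k)^\top.$$
Let $H^k$ be the stationary mean of $\tilde H_t^k$; it equals $-A_L^k/L$ in the notation of WYS. Let $\bar\phi^k$ and $\Sigma^k$ be the mean and covariance of $\phi$ under $\mu^k$. Define operators $\mathcal HX=[H^kx^k]$ and $\Sigma X=[\Sigma^kx^k]$, and their compressions $\mathcal H_{\mathbb T}=\mathcal P\mathcal H|_{\mathbb T}$ and $\Sigma_{\mathbb T}=\mathcal P\Sigma|_{\mathbb T}$.

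## 4 Algorithm: PMAAR-TD with a Warm Start

Step 3 below is the update of WYS. Here $\Pi_{U_\omega}$ projects onto the ball of radius $U_\omega$, and the triangular QR factor has positive diagonal.

**Algorithm 1.** The inputs are $r,U_\omega,L,T_0,T$ and stepsizes $\beta,\zeta,\gamma$. Initial states are arbitrary.

1. Each agent collects $T_0$ preliminary blocks and sets $\eta_0^k$ to their mean reward. It uploads the averages $\hat H^k$ of $\tilde H_t^k$ and $\hat h^k$ of $(\bar R_t^k-\eta_0^k)\phi_t^k$.
2. The server chooses an orthonormal $B_0$ by one of the rules below. Agent $k$ takes $\omega_0^k\in\arg\min_{\|\omega\|\le U_\omega}\|\hat H^kB_0\omega-\hat h^k\|$.
3. For $t=0,\dots,T-1$, on the subsequent blocks:
$$\begin{aligned}g_t^k&=(\bar R_t^k-\eta_t^k)\phi_t^k-\tilde H_t^kB_t\omega_t^k,\\ \omega_{t+1}^k&=\Pi_{U_\omega}(\omega_t^k+\beta B_t^\top g_t^k),\qquad\eta_{t+1}^k=\eta_t^k+\gamma(\bar R_t^k-\eta_t^k),\\ (B_{t+1},\mathsf R_{t+1})&=\mathrm{QR}\Big(B_t+\frac\zeta K\sum_kP_{t,\perp}g_t^k(\omega_t^k)^\top\Big).\end{aligned}$$

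Both rules use the empirical residual $\operatorname{res}(Z)=\|[\hat H^kz^k-\hat h^k]\|_K$. For orthonormal $B$, let $\operatorname{res}(B)$ be the minimum of $\operatorname{res}(BW)$ over heads of norm at most $U_\omega$.

**(A) Search rule.** Minimize $\operatorname{res}(B)$ over a fixed net of orthonormal matrices. This rule always applies, at a cost exponential in $dr$ and linear in $K$.

**(B) Core rule.** Suppose a known orthogonal projector $\Pi$ satisfies, for some $\lambda_0\in(0,1]$,
$$x^\top H^kx\ge\lambda_0\|\Pi x\|^2\quad\text{for all }k,x,\qquad\sigma_{\min}(\Pi B^*)\ge\lambda_0.\tag{2}$$
Per-agent exploration is the case $\Pi=I$. The rule has three steps.

- Compute $\tilde z^k\in\arg\min_{\|z\|\le U_\omega}\|\hat H^kz-\hat h^k\|$.
- Let $\tilde Q$ project onto a top-$r$ right singular space of $\Pi[\tilde z^k]$.
- Minimize $\operatorname{res}(Z)$ subject to $Z=Z\tilde Q$ and $\|Z\|_K\le U_\omega$. Choose $B_0$ whose range contains the columns of the minimizer.

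This uses one SVD and norm-constrained least squares, so it takes polynomial time.

## 5 Convergence Analysis

**Assumption 1 (Joint exploration).** There is $\lambda>0$ such that
$$\langle Z-Z^*,\mathcal H(Z-Z^*)\rangle\ge\lambda\|Z-Z^*\|_K^2\qquad\text{for all }Z\in\mathcal Z.$$

WYS require $x^\top H^kx\ge\lambda\|x\|^2$ for every $k$ and $x$. Assumption 1 asks for this inequality only on average over agents, and only for errors that the algorithm can produce.

**Assumption 2 (Uniform ergodicity).** For some $m>0$ and $\rho\in(0,1)$, $d_{TV}((\mathsf P^k)^j(s,\cdot),\mu^k)\le m\rho^j$ for all $k$, $s$ and $j\ge0$.

**Assumption 3 (Boundedness).** $\|\phi(s)\|\le1$ for all $s$, and the radius is chosen so that $\|Z^*\|_\infty<U_\omega/2$.

**Assumption 4 (Diversity).** $W^*W^{*\top}/K\succeq\alpha I$ for some $\alpha>0$.

Apart from the slack in the radius, Assumptions 2–4 are those of WYS. Define
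$$\sigma^2=\sup_{k,s}\operatorname{Var}(R+V^k(s')\mid s)\le(U_r+U_\omega)^2,\qquad\Lambda=\max_k\|\mathbb E_{\mu^k}\phi\phi^\top\|\le1.$$
Let $j_0$ be the least positive integer with $m\rho^{j_0L}\le1/16$, and put
$$\tau=2Lj_0^2,\qquad\Psi=\frac1K\operatorname{tr}(\Sigma_{\mathbb T}^{-1}),$$
with $\Psi=\infty$ if $\Sigma_{\mathbb T}$ is singular. The quantity $\Psi$ will measure the difficulty of the instance.

**Lemma 1 (Meaning of joint exploration).** *Suppose Assumptions 2–4 hold.*

*(a) For all $k$ and $x$, $\ \tau^{-1}x^\top\Sigma^kx\le x^\top H^kx\le(2/L)\,x^\top\Sigma^kx$.*

*(b) Assumption 1 implies $\langle Y,\mathcal HY\rangle\ge\lambda\|Y\|_K^2$ on $\mathbb T$. It also implies $x^\top H^kx\ge\lambda\|x\|^2$ on the range of $B^*$, $\lambda Ld\le2$, and $\lambda\le2\Lambda$.*

*(c) Assumption 1 holds for some $\lambda>0$ if and only if $\Sigma_{\mathbb T}$ is nonsingular and $\Sigma(Z-Z^*)\ne0$ for every $Z\in\mathcal Z\setminus\{Z^*\}$. In that case one $\lambda>0$ works with $Z^*$ replaced by any sufficiently close rank-$r$ matrix.*

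### 5.1 Main Convergence Results

In this subsection Assumptions 1–4 hold, $T\ge3$, and $\beta=c\zeta$, $\gamma=\zeta$ for an arbitrary $c>0$. Set
$$\Gamma=\max\Big\{2,U_r,U_\omega,\frac m{1-\rho},\frac1\lambda,\frac1\alpha,c,\frac1c\Big\},\qquad\nu=\min\{1,\lambda c,\lambda\alpha\},\qquad\iota=\log(2KT).$$
The symbols $C,C_0,C_1$ denote constants bounded by a universal power of $\Gamma$. They do not depend on $K$, $T$ or $\zeta$, and $C$ may change between occurrences. By Lemma 1(b), $d,r,L\le C$.

Let $Z_t=[B_t\omega_t^k]$. The errors are
$$X_t=[x_t^k]=Z_t-Z^*,\qquad m_t=B_\perp^{*\top}B_t,\qquad y_t^k=\eta_t^k-J^k,$$
where $B^*_\perp$ is an orthonormal complement of $B^*$. Put $u_t=\|X_t\|_\infty+\max_k|y_t^k|$.

Separate recursions for the heads and the subspace contain cross terms that can exceed their drifts. We avoid these terms by following the product $Z_t$. Near $Z^*$, it performs TD learning with the preconditioner
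$$\mathcal DG=cP^*G+P_\perp^*G\,Z^{*\top}Z^*/K.$$
This operator is self-adjoint, has range $\mathbb T$, and is positive definite on $\mathbb T$. The linearized mean update $\Phi=I-\zeta\mathcal D\mathcal H$ therefore contracts in the norm defined by $\mathcal D^{-1}$, for every $c$. The contraction can also be made uniform over agents.

**Lemma 2 (Contraction).** *Let $q=e^{-\nu\zeta/4}$. If $\zeta\le1/C$, then $\|\Phi^tY\|_\infty\le Cq^t\|Y\|_\infty$ for all $Y\in\mathbb T$ and $t\ge0$.*

We compare the algorithm with a linear process, started at $\upsilon_0^k=0$ and $\Theta_0=0$:
$$\begin{aligned}\varepsilon_t^k&=\bar R_t^k-J^k+\tfrac1L\big(V^k(s^k_{t+1,0})-V^k(s^k_{t,0})\big),\\ \upsilon_{t+1}^k&=(1-\zeta)\upsilon_t^k+\zeta\varepsilon_t^k,\\ \Theta_{t+1}&=\Phi\Theta_t+\zeta\mathcal D[\varepsilon_t^k\phi_t^k-\upsilon_t^k\bar\phi^k].\end{aligned}\tag{3}$$
Let $\mathbb E_0$ denote expectation given the preliminary data, and let $t_0=\lceil8\log T/(\nu\zeta)\rceil$.

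**Lemma 3 (Linearization).** *There is $C_0$ such that, if $u_0\le1/C_0$ and $1/T\le\zeta\le1/(C_0\iota)$, then*
$$\mathbb E_0\|X_t-\Theta_t\|_\infty^2+\mathbb E_0\|X_t\|_\infty^4\le C\zeta^2\iota^2\qquad(t_0\le t\le T).$$

Independence across agents gives a factor $1/K$ in every linear functional of $\Theta_t$, although the heads and subspace remain coupled.

**Lemma 4 (Variance).** *If $\zeta\le1/C$, then for every $t$ and $F\in\mathbb R^{d\times K}$,*
$$\mathbb E_0\langle F,\Theta_t\rangle^2\le\frac{6\sigma^2\Lambda\zeta}{\lambda KL}\langle F,\mathcal DF\rangle.$$

**Lemma 5 (Warm start).** *Steps 1–2 give $u_0\le1/C_0$ with probability at least $1-T^{-2}$ in either of the following cases.*

- *The search rule uses a suitable net of size at most $C^{dr}$, and $T_0\ge C\iota$.*
- *Condition (2) holds, the core rule is used, and $T_0\ge C'\iota$, where $C'$ is polynomial in $\Gamma$ and $1/\lambda_0$.*

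**Theorem 1 (Convergence).** *Let Assumptions 1–4 hold, with any $K$, $L$ and $c$. Run Algorithm 1 with a warm start as in Lemma 5 and*
$$\frac{16\log T}{\nu T}\le\zeta\le\frac1{C\iota}.$$

*(a) The last iterate satisfies*
$$\begin{aligned}\max_k\mathbb E\|x_T^k\|^2&\le\frac{12\sigma^2\Lambda\zeta}{\lambda L}\Big(cr+\frac{dU_\omega^2}K\Big)+C\zeta^2\iota^2,\\ \mathbb E\|m_T\|_F^2&\le\frac{12\sigma^2\Lambda\zeta}{\lambda L}\cdot\frac{dr}K+C\zeta^2\iota^2.\end{aligned}$$

*(b) The average $\hat Z=(T-t_0)^{-1}\sum_{t=t_0}^{T-1}Z_t$ satisfies*
$$\big(\mathbb E\|\hat Z-Z^*\|_K^2\big)^{1/2}\le\sigma\tau\sqrt{\frac{\Psi}{L(T-t_0)}}+C\Big(\zeta\iota+\frac1{T\sqrt\zeta}\Big).$$

With the smallest allowed stepsize, part (a) gives
$$\max_k\mathbb E\|x_T^k\|^2=\tilde O\Big(\frac{r+d/K}{LT}+\frac1{T^2}\Big),\qquad\mathbb E\|m_T\|_F^2=\tilde O\Big(\frac{dr}{KLT}+\frac1{T^2}\Big).$$
The subspace thus has linear speedup for $K$ up to order $T$, ignoring logarithms. As in WYS, this shorthand hides $\lambda$, which must shrink as $L$ or $d$ grows. It need not shrink with $K$.

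For a fully explicit case, take $L=1$, $U_\omega\asymp1$, $\Lambda\asymp\lambda\asymp1/d$ and $c=\alpha\asymp1/r$. The leading weight error is then $\sigma^2d\,(r+dr/K)\log T/T$, against order $\sigma^2d^2/T$ for an isolated agent.

With $\zeta=T^{-2/3}$, $T_0=o(T)$ and $N=L(T_0+T)$ transitions per agent, part (b) gives
$$\limsup_{T\to\infty}N\,\mathbb E\|\hat Z-Z^*\|_K^2\le\sigma^2\tau^2\Psi.\tag{4}$$

### 5.2 Optimality and Necessity

Fix any kernels and features, and let $U_r\ge4U_\omega$. For $Z\in\mathcal Z$, define a model $\mathcal M(Z)$ as follows. Each chain starts from stationarity. Given all states, rewards are independent and take values $\pm U_r$. At state $s$, the reward of agent $k$ has mean $((I-\mathsf P^k)\phi^\top z^k)(s)$. Then (1) holds with weights $Z$ and $J^k=0$. This family uses the agent-specific rewards allowed in Section 3.

**Theorem 2 (Lower bound).** *Suppose Assumptions 2–4 hold.*

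*(a) For every $b>0$ and all estimators $\hat Z_N$ using $N$ transitions per agent, even with known kernels,*
$$\liminf_{N\to\infty}\ N\sup_{Z\in\mathcal Z,\ \|Z-Z^*\|_K\le b}\mathbb E_{\mathcal M(Z)}\|\hat Z_N-Z\|_K^2\ge\frac{U_r^2\Psi}{96}.$$

*(b) If Assumption 1 fails for every $\lambda>0$, then either $\Psi=\infty$, or some $Z\in\mathcal Z\setminus\{Z^*\}$ gives the same law of observations as $Z^*$.*

Under Assumption 1, Lemma 1(c) makes Theorem 1 uniform near $Z^*$, where $\Psi$ is continuous. In this family $\sigma^2\le2U_r^2$. As $b\downarrow0$, the bound (4) is therefore within a factor $192\tau^2$ of the lower bound. This factor does not depend on $K,d,r,\lambda$ or $\alpha$.

Since $\Psi\ge r(K+d-r)/(K\Lambda)\ge r/\Lambda$, no method can make the entire weight error decrease as $1/K$. The cost of learning the heads remains.

## 6 Examples

### 6.1 No agent can learn alone

Let $\mathcal S=\{\pm e_1,\dots,\pm e_d\}$ and $\phi(s)=s$, with $d\ge r+2$. For each $i>r$, create a group of $r$ agents whose next state is uniform on $\{\pm e_1,\dots,\pm e_r,\pm e_i\}$. Rewards have mean $s^\top z^{k,*}$. Suppose that within each group, the first $r$ rows of $Z^*$ form an invertible matrix.

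Every $H^k$ has rank $r+1$, so per-agent exploration fails. We check the two conditions of Lemma 1(c).

- Suppose $Z\in\mathcal Z$ agrees with $Z^*$ on all visited coordinates. Row $i$ of $Z$ is a combination of the first $r$ rows, and group $i$ determines its coefficients. Hence $Z=Z^*$.
- Suppose $Y=B^*E+\Delta W^*$ vanishes on all visited coordinates. The top block of $B^*$ is invertible, so the first $r$ rows give $Y=\Delta'W^*$ for some $\Delta'$. Every row of $Y$ vanishes on $r$ agents with independent heads. Hence $Y=0$.

So Assumption 1 holds, and replicating all agents leaves $\lambda$ valid. Condition (2) holds with $\Pi$ projecting onto the first $r$ coordinates. The whole algorithm therefore takes polynomial time.

The gain persists when per-agent exploration holds weakly. Mix each sampling law with the uniform law, with weight $p\le1/2$. The per-agent exploration constant is then $O(p)$, while $1/\lambda$ and $\Psi$ stay bounded as $p\to0$.

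### 6.2 An arbitrary start can fail

Take $\mathcal S=\{\pm e_1,\pm e_2\}$, $\phi(s)=s$, an even $K$, and the common reward $R(s)=s_1+s_2$. Each agent draws its states independently, with a uniform sign. Odd agents choose the first axis with probability $0.95$, and even agents with probability $0.05$.

All agents have $J^k=0$ and $z^{k,*}=(1,1)^\top$. Thus $r=1$ and $\alpha=2$, and per-agent exploration holds with $\lambda=0.05/L$.

**Proposition 1.** *In this example, fix any $L$, $c>0$ and $U_\omega\ge5$. There are $c_1>0$ and a nonempty open set of starting points $(B_0,[\omega_0^k])$ with the following property. Run Step 3 with $\eta_0^k=0$, $\beta=c\zeta$, $0\le\gamma\le\zeta$, and $\zeta$ sufficiently small. With probability at least $1-T^2e^{-c_1/\zeta}$,*
$$\|m_t\|_F^2\ge\tfrac12\quad\text{and}\quad\|x_t^k\|^2\ge1\qquad\text{for all }t\le T\text{ and all }k.$$

For $L=K$ and the stepsizes of WYS, this probability tends to one.

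## 7 Conclusion and Discussions

Joint exploration determines when personalized value functions with a shared subspace can be learned at rate $1/T$. After a warm start, the single-timescale updates attain this rate, and their average is instance-optimal up to a mixing factor.

Three limitations remain. Outside condition (2), our warm start takes time exponential in $dr$. We have not optimized the polynomial constants in the burn-in and remainder, or the factor $\tau^2$. Finally, like WYS, we assume exact linear value functions and a known rank.

## Impact Statement

This work is theoretical. It uses no data and involves no deployed system.

# Appendices

## A Notations and Preliminaries

Let $W^+=W^{*\top}(W^*W^{*\top})^{-1}$ and $Q^*=W^+W^*$. Then $Z^*W^+=B^*$ and $\mathcal PY=P^*Y+P_\perp^*YQ^*$. Assumption 4 gives $\|W^+\|\le(K\alpha)^{-1/2}$, so
$$\|YW^+\|_F\le\frac{\|Y\|_K}{\sqrt\alpha},\qquad\|YQ^*\|_\infty\le\frac{U_\omega\|Y\|_K}{\sqrt\alpha}.\tag{5}$$
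In particular, $\|\mathcal PY\|_\infty\le C\|Y\|_\infty$.

Let $Z=BW$ with $B\in\mathbb R^{d\times r}$ orthonormal, and let $X=Z-Z^*$. We have $P_\perp XW^+=-P_\perp B^*$ and $\|P_\perp B^*\|_F^2=r-\|B^\top B^*\|_F^2=\|B_\perp^{*\top}B\|_F^2$. Therefore
$$\|P-P^*\|\le\|B_\perp^{*\top}B\|_F=\|P_\perp XW^+\|_F\le\|X\|_K/\sqrt\alpha.\tag{6}$$
This is a Frobenius-norm version of the lower bound on head errors in WYS. Replacing $P_\perp$ by $P^*_\perp$ and using (5) and (6) gives
$$\|B_\perp^{*\top}B\|_F\le\|P_\perp^*XW^+\|_F+\|X\|_K^2/\alpha.\tag{7}$$

The columns of $X(I-Q^*)=Z(I-Q^*)$ lie in the range of $B$. Hence $X-\mathcal PX=P_\perp^*P\,X(I-Q^*)$, and
$$\|X-\mathcal PX\|_\infty\le\alpha^{-1/2}(1+U_\omega\alpha^{-1/2})\|X\|_\infty^2.\tag{8}$$
None of (5)–(8) uses Assumption 1.

## B Proof of Lemma 1

**(a)** Let $f=(\phi-\bar\phi^k)^\top x$, and let $(s_i)$ be the stationary chain of agent $k$. Then
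$$x^\top H^kx=\frac1{2L}\mathbb E(f(s_0)-f(s_L))^2,\qquad x^\top\Sigma^kx=\mu^k(f^2).$$
The upper bound follows.

For the lower bound, consider the signed kernel $M=(\mathsf P^k)^{j_0L}-\mu^k$. It has total mass $|M|(s,\mathcal S)\le1/8$, so Cauchy–Schwarz gives
$$(Mf)^2\le\tfrac18\big((\mathsf P^k)^{j_0L}f^2+\mu^k(f^2)\big).$$
Integrating gives $\mu^k((Mf)^2)\le\mu^k(f^2)/4$, and so $\mathbb Ef(s_0)f(s_{j_0L})\le\mu^k(f^2)/2$. By this and Minkowski's inequality,
$$\mu^k(f^2)\le\mathbb E(f(s_0)-f(s_{j_0L}))^2\le j_0^2\,\mathbb E(f(s_0)-f(s_L))^2=\tau\,x^\top H^kx.$$

**(b)** For small $\epsilon$, the matrix $(B^*+\epsilon\Delta)(W^*+\epsilon E)$ lies in $\mathcal Z$. Apply Assumption 1, divide by $\epsilon^2$, and let $\epsilon\to0$. This proves the inequality on $\mathbb T$.

Taking $Y=xe_k^\top$ with $x$ in the range of $B^*$ gives the second claim. Together with (a), it gives $\lambda\le2\Lambda$. Finally, let $v$ be a unit vector in the row space of $Z^*$. Summing the inequality over $Y=\sqrt K\,e_iv^\top$, $i\le d$, gives $\lambda d\le\sum_kv_k^2\operatorname{tr}H^k\le2/L$.

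**(c)** Necessity follows from Assumption 1, (a) and (b). Conversely, suppose both conditions hold but no $\lambda>0$ works on any neighborhood of $Z^*$. Then there are rank-$r$ matrices $Z_n'\to Z^*$ and $Z_n\in\mathcal Z\setminus\{Z_n'\}$ such that
$$Y_n=\frac{Z_n-Z_n'}{\|Z_n-Z_n'\|_K}\quad\text{satisfies}\quad\langle Y_n,\mathcal HY_n\rangle\to0.$$
By compactness, assume $Z_n\to Z\in\mathcal Z$ and $Y_n\to Y$. Then $\|Y\|_K=1$, and $\Sigma Y=0$ by (a).

If $Z\ne Z^*$, then $Y$ is proportional to $Z-Z^*$, which contradicts the second condition. If $Z=Z^*$, apply (8) at $Z_n'$, whose tangent projectors converge to $\mathcal P$. This gives $Y\in\mathbb T$, which contradicts the first condition. ∎

## C Bounds on QR Perturbation and Markovian Noise

In Appendices C–E, $O(b)$ denotes a $d\times K$ matrix with $\|\cdot\|_\infty\le Cb$. Norms of linear maps on such matrices are induced by $\|\cdot\|_\infty$. This section needs only $\gamma\le\zeta\le1$.

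**One step.** Let $G_t=[g_t^k]$ and $W_t=[\omega_t^k]$. Since $|\eta_t^k|\le U_r$ and $\|\omega_t^k\|\le U_\omega$, we have $\|G_t\|_\infty\le C$. The subspace increment $S=\zeta P_{t,\perp}G_tW_t^\top/K$ satisfies $\|S\|_F\le C\zeta$ and $B_t^\top S=0$.

The factor $\mathsf R=\mathsf R_{t+1}$ thus satisfies $\mathsf R^\top\mathsf R=I+S^\top S$. It follows that $\|\mathsf R^{-1}\|\le1$ and that the diagonal entries of $\mathsf R$, which are its eigenvalues, are at least one. For the triangular matrix $E=\mathsf R-I$,
$$\|E\|_F^2=2r+\|S\|_F^2-2\operatorname{tr}\mathsf R\le\|S\|_F^2,$$
and hence
$$\|E\|_F\le\|E+E^\top\|_F=\|S^\top S-E^\top E\|_F\le2\|S\|_F^2.$$
So $\|\mathsf R^{-1}-I\|\le C\zeta^2$, a fact also shown by WYS. Multiplying the two updates gives
$$B_{t+1}(W_t+c\zeta B_t^\top G_t)=Z_t+\zeta\mathcal D_tG_t+O(\zeta^2),\tag{9}$$
where $\mathcal D_tG=cP_tG+P_{t,\perp}GZ_t^\top Z_t/K$. If $u_t\le U_\omega/4$ and $\zeta\le1/C$, no head is projected, and the left side of (9) is $Z_{t+1}$.

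Column $k$ of $GZ^\top Z/K$ is $K^{-1}\sum_ig^i(z^i)^\top z^k$. With (6), this gives
$$\|\mathcal D_t\|\le C,\qquad\|\mathcal D_t-\mathcal D\|\le Cu_t.\tag{10}$$
Whether or not a head is projected, each of $B_t$, $X_t$, $y_t^k$ and $\mathcal D_t$ changes by at most $C\zeta$ per round.

**Noise.** Let $\mathcal F_t$ contain all data up to the states $s^k_{t,0}$. By (1), $L\varepsilon_t^k$ is a sum of $L$ martingale differences. Therefore
$$\mathbb E[\varepsilon_t^k\mid\mathcal F_t]=0,\qquad\mathbb E[(\varepsilon_t^k)^2\mid\mathcal F_t]\le\sigma^2/L.\tag{11}$$
Given $\mathcal F_t$, these variables are independent across agents. Since $g_t^k=(\varepsilon_t^k-y_t^k)\phi_t^k-\tilde H_t^kx_t^k$,
$$G_t=-\mathcal HX_t-[y_t^k\bar\phi^k]+\Xi_t+\Omega_t,\tag{12}$$
where
$$\Xi_t=[\varepsilon_t^k\phi_t^k],\qquad\Omega_t=-\big[y_t^k(\phi_t^k-\bar\phi^k)+(\tilde H_t^k-H^k)x_t^k\big].$$

Let $n_t$ collect the triples $(\varepsilon_t^k\phi_t^k,\ \phi_t^k-\bar\phi^k,\ \tilde H_t^k-H^k)$ over all $k$. Its norm is its largest absolute entry. Since $d\le C$, changing the norm used within one agent affects only constants.

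Each entry is a bounded function of one agent's block and has stationary mean zero. By Assumption 2, $\chi_t=\sum_{j\ge0}\mathbb E[n_{t+j}\mid\mathcal F_t]$ has norm at most $C$. Consequently
$$\tilde n_t=n_t+\chi_{t+1}-\chi_t$$
is $\mathcal F_{t+1}$-measurable, is bounded by $C$, and has mean zero given $\mathcal F_t$. For any linear maps $\mathcal L_s$, summation by parts gives the pathwise bound
$$\Big\|\sum_{s=a}^b\mathcal L_s(n_s-\tilde n_s)\Big\|\le C\Big(\|\mathcal L_a\|+\|\mathcal L_b\|+\sum_{s=a}^{b-1}\|\mathcal L_{s+1}-\mathcal L_s\|\Big).\tag{13}$$

## D Proof of Lemma 2

The eigenvalues of $\mathcal D$ on $\mathbb T$ lie between $\min\{c,\alpha\}$ and $\max\{c,U_\omega^2\}$. For $Y\in\mathbb T$, put $|Y|^2=\langle Y,\mathcal D^{-1}Y\rangle$. By Lemma 1(b), for $\zeta\le1/C$,
$$\begin{aligned}|\Phi Y|^2&=|Y|^2-2\zeta\langle Y,\mathcal HY\rangle+\zeta^2\langle\mathcal HY,\mathcal D\mathcal HY\rangle\\&\le|Y|^2-\zeta\lambda\|Y\|_K^2\le(1-\zeta\nu)|Y|^2.\end{aligned}\tag{14}$$
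Thus $Y_t=\Phi^tY$ satisfies $\|Y_t\|_K\le Cq^{2t}\|Y\|_\infty$. Since $Y_t\in\mathbb T$, we have $P_\perp^*Y_t=P_\perp^*Y_tQ^*$. By (5), $\|P_\perp^*Y_t\|_\infty\le Cq^{2t}\|Y\|_\infty$.

Let $v_t$ be column $k$ of $Y_t$, and let $w_t=B^{*\top}v_t$. Then
$$w_{t+1}=(I-c\zeta B^{*\top}H^kB^*)w_t-c\zeta B^{*\top}H^kP_\perp^*v_t.$$
By Lemma 1(b), the first matrix has squared norm at most $1-2c\zeta\lambda+4c^2\zeta^2\le q^4$. Hence
$$\|w_t\|\le C(1+\zeta t)q^{2t}\|Y\|_\infty\le Cq^t\|Y\|_\infty.$$
Adding the two components of $v_t$ proves the lemma. ∎

## E Proof of Lemma 3

All probabilities here are conditional on $\mathcal F_0$.

**Step 1: reward error.** The reward estimate obeys
$$y_{t+1}^k=(1-\zeta)y_t^k+\zeta\varepsilon_t^k+\tfrac\zeta L\big(V^k(s^k_{t,0})-V^k(s^k_{t+1,0})\big).$$
Unrolling, and summing the last term by parts, gives
$$|y_t^k-\upsilon_t^k|\le q^tu_0+C\zeta.\tag{15}$$

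**Step 2: error recursion.** Define the $\mathcal F_t$-measurable linear map $\mathcal L_t$, with values in $\mathbb T$, by
$$\mathcal L_tn_t=\mathcal P\big((\mathcal D_t-\mathcal D)\Xi_t+\mathcal D_t\Omega_t\big).$$
By Appendix C, $\|\mathcal L_t\|\le Cu_t$ and $\|\mathcal L_{t+1}-\mathcal L_t\|\le C\zeta$. If no head is projected before time $t$, then (3), (9) and (12) give
$$\mathcal PX_t-\Theta_t=\Phi^t\mathcal PX_0+\zeta\sum_{s<t}\Phi^{t-1-s}(\mathcal L_sn_s+\mathcal R_s),\tag{16}$$
where $\mathcal R_s\in\mathbb T$ is
$$\mathcal R_s=-\mathcal P(\mathcal D_s-\mathcal D)\big(\mathcal HX_s+[y_s^k\bar\phi^k]\big)-\mathcal D\mathcal H(X_s-\mathcal PX_s)-\mathcal D[(y_s^k-\upsilon_s^k)\bar\phi^k]+O(\zeta).$$
By (8), (10) and (15),
$$\|\mathcal R_s\|_\infty\le C(u_s^2+q^su_0+\zeta).\tag{17}$$

By Lemma 2, the maps $\zeta\Phi^{t-1-s}\mathcal L_s$ have norm at most $C\zeta$, and consecutive ones differ by at most $C\zeta^2q^{t-s}$. By (13), replacing $n_s$ with $\tilde n_s$ in (16) changes the right side by $O(\zeta)$.

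**Step 3: a good event.** Put $\varrho=1/C_0$. For $A\ge1$, to be chosen, define the deterministic envelope
$$a_t=A\big(\varrho q^{t/2}+\sqrt{\zeta\iota}\big).$$
The constants $C$ and $C_1$ below do not depend on $A$ or $\varrho$. Since $a_s\le q^{-(t-s)/2}a_t$ for $s\le t$, we have $\zeta^2\sum_{s<t}q^{2(t-1-s)}a_s^2\le C\zeta a_t^2$.

Apply Lemma 2 and the Azuma–Hoeffding inequality to each entry and each $t\le T$. A union bound shows that, with probability at least $1-T^{-2}$, for all $t\le T$,
$$\|\Theta_t\|_\infty+\max_k|\upsilon_t^k|\le C\sqrt{\zeta\iota},\tag{18}$$
$$\Big\|\zeta\sum_{s<t}\mathbf 1\{u_s\le a_s\}\Phi^{t-1-s}\mathcal L_s\tilde n_s\Big\|_\infty\le C\sqrt{\zeta\iota}\,a_t.\tag{19}$$
For (18), the inequality is applied to $\upsilon_t^k$ and to the part of $\Theta_t$ driven by $\Xi_s$. The remaining part of $\Theta_t$ is at most $C\max_{s<t,k}|\upsilon_s^k|$.

**Step 4: induction.** On this event we show that $u_t\le a_t$ for all $t\le T$. This holds at $t=0$. Suppose it holds before time $t$. We will ensure $a_0\le U_\omega/4$, so no head has been projected and (16) applies.

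Insert (17) and (19) into (16), using
$$a_s^2\le2A^2(\varrho^2q^s+\zeta\iota),\qquad\zeta\sum_{s<t}q^{t-1-s}\le C,\qquad\zeta tq^{t-1}\le Cq^{t/2}.$$
Also $u_t\le a_{t-1}+C\zeta$, so (8) bounds $\|X_t-\mathcal PX_t\|_\infty$ by $CA^2(\varrho^2q^t+\zeta\iota)$. Together with (15), these estimates give
$$\|X_t-\Theta_t\|_\infty+\max_k|y_t^k-\upsilon_t^k|\le C_1\Big(\big(1+A\sqrt{\zeta\iota}+A^2\varrho\big)\varrho q^{t/2}+A^2\zeta\iota\Big).\tag{20}$$

Take $C_1\ge1$ at least as large as the constant in (18), and set $A=3C_1$. Choose $C_0$ so that $A^2\varrho\le1$, $A^2\sqrt{\zeta\iota}\le1$ and $a_0\le U_\omega/4$, and so that the earlier restrictions on $\zeta$ hold. Then (18) and (20) give
$$u_t\le C_1\big(3\varrho q^{t/2}+2\sqrt{\zeta\iota}\big)\le a_t,$$
which completes the induction.

For $t\ge t_0$ we have $q^{t/2}\le1/T\le\zeta$. On the good event, therefore, $\|X_t-\Theta_t\|_\infty\le C\zeta\iota$ and $\|X_t\|_\infty^2\le C\zeta\iota$. Both $X_t$ and $\Theta_t$ are always bounded by $C$, so the complementary event contributes at most $CT^{-2}\le C\zeta^2$. ∎

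## F Proof of Lemma 4

Let $\mathcal H^*$ be the adjoint of $\mathcal H$, and put $F_j=[f_j^k]=(I-\zeta\mathcal D\mathcal H^*)^j\mathcal DF$. Unrolling (3) gives
$$\langle F,\Theta_t\rangle=\zeta\sum_{s<t}\langle F_{t-1-s},\Xi_s\rangle-\zeta\sum_{s<t}\langle F_{t-1-s},[\upsilon_s^k\bar\phi^k]\rangle=:I_1-I_2.$$
Write $D=\langle F,\mathcal DF\rangle=|F_0|^2$. Inequality (14) also holds with $\mathcal H^*$ in place of $\mathcal H$. Summing it gives
$$\sum_{j\ge0}\|F_j\|_K^2\le\frac D{\lambda\zeta},\qquad\sup_j\|F_j\|_K^2\le CD.$$

The terms of $I_1$ are orthogonal across both times and agents. By Assumption 2, $\mathbb E_0(f^\top\phi_s^k)^2\le(\Lambda+m\rho^s)\|f\|^2$ for every fixed $f$. Hence (11) gives
$$\mathbb E_0I_1^2\le\frac{\zeta^2\sigma^2}{KL}\Big(\frac\Lambda{\lambda\zeta}+C\Big)D\le\frac{2\sigma^2\Lambda\zeta}{\lambda KL}D.$$
The last step uses $\Lambda/\lambda\ge1/2$ and $\zeta\le1/C$.

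For $I_2$, let $b_s^k=(f_{t-1-s}^k)^\top\bar\phi^k$, so that $(b_s^k)^2\le\Lambda\|f_{t-1-s}^k\|^2$. Then
$$I_2=\frac\zeta K\sum_k\sum_{i<t}\varepsilon_i^k\sum_{i<s<t}\zeta(1-\zeta)^{s-1-i}b_s^k.$$
The inner sum convolves $b^k$ with a nonnegative sequence of mass at most one. This does not increase the $\ell_2$ norm, so $\mathbb E_0I_2^2\le\sigma^2\Lambda\zeta D/(\lambda KL)$. The lemma follows from $(\sqrt2+1)^2\le6$. ∎

## G Proof of Lemma 5

Over the preliminary blocks, $y_0^k$ differs from the average of $\varepsilon_t^k$ by at most $C/T_0$. Moreover, $\hat h^k-\hat H^kz^{k,*}$ is the average of $(\varepsilon_t^k-y_0^k)\phi_t^k$.

Apply (13) with constant maps, the Azuma–Hoeffding inequality and a union bound. With probability at least $1-T^{-2}$, each of $|y_0^k|$, $\|\hat H^k-H^k\|$ and $\|\hat h^k-\hat H^kz^{k,*}\|$ is at most $\epsilon=C\sqrt{\iota/T_0}$ for all $k$. We work on this event and assume $\epsilon\le1$. For all $k$ and $z$,
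$$\|\hat H^kz-\hat h^k-H^k(z-z^{k,*})\|\le\epsilon(1+\|z-z^{k,*}\|).\tag{21}$$

**An accurate subspace suffices.** Let $\delta=\epsilon+\|P_0-P^*\|$. Compare $\omega_0^k$ with the feasible head $B_0^\top z^{k,*}$. By (21), $\|H^kx_0^k\|\le C\delta$. Also $\|P_\perp^*x_0^k\|\le U_\omega\delta$. Lemma 1(b) now gives
$$\lambda\|P^*x_0^k\|\le\|H^kP^*x_0^k\|\le C\delta.$$
So $u_0\le C\delta$, and it remains to make $\delta\le1/(CC_0)$.

**Search rule.** An $\epsilon'$-net of the orthonormal matrices in Frobenius norm exists with at most $(1+2\sqrt r/\epsilon')^{dr}$ points. By (21), the point nearest $B^*$ has residual at most $C(\epsilon+\epsilon')$. The same is then true of $\operatorname{res}(Z_0)=\operatorname{res}(B_0)$.

Since $Z_0\in\mathcal Z$, Assumption 1 and (21) give
$$\lambda\|X_0\|_K\le\|\mathcal HX_0\|_K\le C(\epsilon+\epsilon').$$
By (6), $\delta\le C(\epsilon+\epsilon')$. It suffices to take $\epsilon'=1/C$ and $T_0\ge C\iota$ with $C$ large enough.

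**Core rule.** Let $C'$ denote polynomials in $\Gamma$ and $1/\lambda_0$. Optimality of $\tilde z^k$ and (21) give $\|H^k(\tilde z^k-z^{k,*})\|\le C\epsilon$. By (2), the matrix $\tilde Z=[\tilde z^k]$ satisfies $\|\Pi(\tilde Z-Z^*)\|_K\le C'\sqrt\epsilon$.

Since $\Pi\tilde Z\tilde Q$ is a best rank-$r$ approximation of $\Pi\tilde Z$,
$$\|\Pi Z^*(I-\tilde Q)\|_K\le2\|\Pi(\tilde Z-Z^*)\|_K.$$
The matrix $\Pi Z^*$ has the same row space as $Z^*$, and its $r$-th singular value is at least $\lambda_0\sqrt{K\alpha}$. Thus $\|\tilde Q-Q^*\|\le C'\sqrt\epsilon$.

Let $Z'$ be the final minimizer. The matrix $Z^*\tilde Q$ is feasible and lies within $C'\sqrt\epsilon$ of $Z^*$ in $\|\cdot\|_K$. By (21), $\|\mathcal H(Z'-Z^*)\|_K\le C'\sqrt\epsilon$. In addition, $\|Z'-Z'Q^*\|_K\le C'\sqrt\epsilon$ and $Z'Q^*-Z^*\in\mathbb T$. Lemma 1(b) therefore gives $\|Z'-Z^*\|_K\le C'\sqrt\epsilon$. By (6), $\delta\le C'\sqrt\epsilon$, so $T_0\ge C'\iota$ suffices. ∎

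## H Proof of Theorem 1

The stepsize condition gives $\zeta\ge1/T$ and $n:=T-t_0\ge T/3$. Failure of the warm start adds at most $CT^{-2}\le C\zeta^2$ to each mean squared error. We may therefore condition on preliminary data with $u_0\le1/C_0$.

**(a)** For $F=Kwv^\top$, with $w\in\mathbb R^d$ and $v\in\mathbb R^K$,
$$\langle F,\Theta_t\rangle=w^\top\Theta_tv,\qquad\langle F,\mathcal DF\rangle=cK\|P^*w\|^2\|v\|^2+\|P_\perp^*w\|^2\|Z^*v\|^2.$$
Take $v=e_k$, and sum Lemma 4 over $w$ in an orthonormal basis of $\mathbb R^d$. This gives
$$\mathbb E_0\|\Theta_te_k\|^2\le\frac{6\sigma^2\Lambda\zeta}{\lambda L}\Big(cr+\frac{dU_\omega^2}K\Big).\tag{22}$$
Lemma 3 and $(a+b)^2\le2a^2+2b^2$ yield the first bound.

Next, let $v$ range over the $r$ columns of $W^+$, for which $\|Z^*v\|=1$. Let $w$ range over the columns of $B_\perp^*$. Then
$$\mathbb E_0\|P_\perp^*\Theta_TW^+\|_F^2\le\frac{6\sigma^2\Lambda\zeta}{\lambda KL}\,dr.$$
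By (5) and (7),
$$\|m_T\|_F\le\|P_\perp^*\Theta_TW^+\|_F+C\|X_T-\Theta_T\|_\infty+C\|X_T\|_\infty^2.$$
Lemma 3 yields the second bound.

**(b)** Let $\bar\Theta$ and $\bar\xi$ be the averages of $\Theta_t$ and $[\varepsilon_t^k(\phi_t^k-\bar\phi^k)]$ over $t_0\le t<T$. Summing both recursions in (3) gives
$$\mathcal H_{\mathbb T}\bar\Theta=\mathcal P\bar\xi+\frac1{n\zeta}\Big(\mathcal P[(\upsilon_T^k-\upsilon_{t_0}^k)\bar\phi^k]-\mathcal D^{-1}(\Theta_T-\Theta_{t_0})\Big).$$
We have $\mathbb E_0(\upsilon_t^k)^2\le C\zeta$ by (11), and $\mathbb E_0\|\Theta_t\|_K^2\le C\zeta$ by (22). In the norm $\|\cdot\|_K$, the operator $\mathcal H_{\mathbb T}^{-1}$ has norm at most $1/\lambda$. The boundary terms thus contribute at most $C/(T\sqrt\zeta)$ in root mean square.

For a unit vector $F\in\mathbb T$, let $F'=(\mathcal H_{\mathbb T}^*)^{-1}F$. Orthogonality, (11) and Assumption 2 give
$$\mathbb E_0\langle F,\mathcal H_{\mathbb T}^{-1}\mathcal P\bar\xi\rangle^2=\mathbb E_0\langle F',\bar\xi\rangle^2\le\frac{\sigma^2}{KLn}\langle F',\Sigma F'\rangle+\frac C{Kn^2}.$$
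By Lemma 1(a) and Cauchy–Schwarz,
$$\langle F',\Sigma F'\rangle\le\tau\langle F',\mathcal H^*F'\rangle=\tau\langle F',F\rangle\le\tau\langle F',\Sigma F'\rangle^{1/2}\langle F,\Sigma_{\mathbb T}^{-1}F\rangle^{1/2}.$$
Hence $\langle F',\Sigma F'\rangle\le\tau^2\langle F,\Sigma_{\mathbb T}^{-1}F\rangle$. Summing over an orthonormal basis of $\mathbb T$, which has at most $dK$ elements, gives
$$\mathbb E_0\|\mathcal H_{\mathbb T}^{-1}\mathcal P\bar\xi\|_K^2\le\frac{\sigma^2\tau^2\Psi}{Ln}+\frac C{n^2}.$$
By Lemma 3, $\hat Z-Z^*-\bar\Theta$ has root mean square at most $C\zeta\iota$. Minkowski's inequality completes the proof. ∎

## I Proof of Theorem 2

Consider two laws on $\{\pm U_r\}$ with means $a,a'\in[-U_r/2,U_r/2]$. Their KL divergence is at most their $\chi^2$ divergence, which is
$$\frac{(a-a')^2}{U_r^2-a'^2}\le\frac{4(a-a')^2}{3U_r^2}.$$
Also $\mu^k\big(((I-\mathsf P^k)f)^2\big)\le4\operatorname{Var}_{\mu^k}(f)$. The states have the same law in all the models. For $N$ transitions per agent, it follows that
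$$\mathrm{KL}(\mathcal M(Z)\,\|\,\mathcal M(Z'))\le\frac{16NK}{3U_r^2}\langle Z-Z',\Sigma(Z-Z')\rangle.\tag{23}$$
Part (b) follows from (23) and Lemma 1(c).

For (a), let $Y_j=B^*E_j+\Delta_jW^*$ be an orthonormal eigenbasis of $\Sigma_{\mathbb T}$, with eigenvalues $\kappa_j\ge0$. Fix $\epsilon>0$ and put
$$h_j^2=\frac{U_r^2}{48NK(\kappa_j+\epsilon)}.$$
For each sign vector $\vartheta$, define
$$Z_\vartheta=\Big(B^*+\sum_j\vartheta_jh_j\Delta_j\Big)\Big(W^*+\sum_j\vartheta_jh_jE_j\Big)=Z^*+\sum_j\vartheta_jh_jY_j+O(1/N).$$
Here the implicit constant may depend on the instance and on $\epsilon$. For large $N$, every $Z_\vartheta$ lies in $\mathcal Z$ and within distance $b$ of $Z^*$.

If two sign vectors differ in one coordinate, (23) bounds their divergence by $4/9+o(1)$. By Pinsker's inequality, their total variation distance is eventually at most $1/2$.

Let $\hat a_j=\langle Y_j,\hat Z_N-Z^*\rangle$. Pointwise, $(\hat a_j-h_j)^2+(\hat a_j+h_j)^2\ge2h_j^2$. For two sign vectors differing only at $j$, integrate this against the minimum of their two laws, which has mass at least $1/2$. The two risks in coordinate $j$ then sum to at least $h_j^2$. Averaging over $\vartheta$ gives
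$$\max_\vartheta\ \mathbb E_{\mathcal M(Z_\vartheta)}\Big\|\hat Z_N-Z^*-\sum_j\vartheta_jh_jY_j\Big\|_K^2\ge\frac12\sum_jh_j^2=\frac{U_r^2}{96NK}\sum_j\frac1{\kappa_j+\epsilon}.$$
Replacing the target by $Z_\vartheta$ changes the root mean square by $O(1/N)$. Multiply by $N$, let $N\to\infty$, and then let $\epsilon\downarrow0$. ∎

## J Proof of Proposition 1

Constants in this proof may depend on the instance and on $c$. Here $\bar\phi^k=0$ and $LH^k=\Sigma^k$. This matrix is $\operatorname{diag}(0.95,0.05)$ for odd $k$ and $\operatorname{diag}(0.05,0.95)$ for even $k$. On pairs consisting of a unit vector $b\in\mathbb R^2$ and $\omega\in\mathbb R^K$, define
$$f(b,\omega)=\frac1K\sum_k(b\omega^k-z^*)^\top\Sigma^k(b\omega^k-z^*),\qquad z^*=(1,1)^\top.$$

**A barrier.** Take $b=(1,-1)^\top/\sqrt2$, with $\omega^k=\sqrt2$ for odd $k$ and $\omega^k=-\sqrt2$ for even $k$. Then $f=0.2$. In contrast, $f\ge0.5$ whenever $b_1b_2=0$.

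We start in the nonempty open set where $f<0.3$, $b_1b_2<0$ and all $|\omega^k|<U_\omega$. On the compact set $\{f\le0.4\}$, the quantity $|b_1b_2|$ is bounded away from zero. Each round changes $b$ by at most $C\zeta$. For small $\zeta$, the product $b_1b_2$ therefore stays negative as long as $f\le0.4$. In that case
$$\|x_t^k\|^2\ge\|P_{t,\perp}z^*\|^2=2\|m_t\|_F^2=1-2b_1b_2\ge1.$$
It remains to bound the probability that $f$ exceeds $0.4$.

**Drift.** For fixed $b$, the $k$-th term of $f$ is a convex quadratic in $\omega^k$. By Cauchy–Schwarz, its minimizer has absolute value at most $\sqrt{20}<U_\omega$. Projecting the heads therefore cannot increase $f$.

Write $f_t$ for the value of $f$ at the iterate. By (9) and (12),
$$f_{t+1}\le f_t-\zeta\psi_t+\zeta\mathcal L_t'n_t+C\zeta^2,\tag{24}$$
where $\mathcal L_t'n_t=2L\langle\mathcal HX_t,\mathcal D_t(\Xi_t+\Omega_t)\rangle$ and
$$\psi_t=2L\Big(\frac cK\sum_k(B_t^\top H^kx_t^k)^2+\Big\|P_{t,\perp}\frac1K\sum_kH^kx_t^k\omega_t^k\Big\|^2\Big).$$
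The maps $\mathcal L_t'$ are $\mathcal F_t$-measurable, are bounded by $C$, and change by at most $C\zeta$ per round.

As a function of $(b,\omega)$, $\psi$ vanishes exactly at the critical points of $f$. The critical values form a null set by Sard's theorem, and a closed set because $f$ has compact sublevel sets. Choose $a_1<a_2$ in $(0.3,0.4)$ so that $[a_1,a_2]$ contains no critical value. By compactness, $\psi\ge\underline\psi>0$ on $f^{-1}([a_1,a_2])$.

**Crossing probability.** Suppose $t\le T$ is the first time with $f_t>a_2$, and let $s-1$ be the last earlier time with $f<a_1$. Then $f_s\le a_1+C\zeta$, and $f_j\in[a_1,a_2]$ for $s\le j<t$. Sum (24) and apply (13). For small $\zeta$, we have $s<t$ and
$$\zeta\sum_{j=s}^{t-1}\mathcal L_j'\tilde n_j\ge\tfrac12\big(a_2-a_1+(t-s)\zeta\underline\psi\big)\ge\sqrt{(a_2-a_1)(t-s)\zeta\underline\psi}.$$
For fixed $s<t$, the left side is a sum of $t-s$ martingale differences, each bounded by $C\zeta$. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-c_1/\zeta}$. A union bound over the at most $T^2$ pairs $(s,t)$ completes the proof. ∎
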